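# SENSITIVITY OF THE VALUE FUNCTION UNDER POLYHEDRAL APPROXIMATION OF VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucet and Ye showed that an optimization problem with a variational inequality constraint has a Lipschitz value function if it satisfies a growth hypothesis and has no nonzero abnormal coderivative multiplier. We study how far this conclusion survives when the convex set in the variational inequality is replaced by polyhedra converging to it. The analysis is local: the map is $C^1$, the boundary is $C^2$ and positively curved, the normal vector is nonzero, and no other constraint is active. The answers depend on a matrix pencil $M+tA$, which the multiplier condition examines only at $t=1$.

For a strongly regular problem without upper-level variables, we prove that some polyhedral approximation keeps the solution unique and uniformly Lipschitz outside parameter sets of vanishing measure if and only if all coefficients $a_j$ of $\det(M+tA)$ are positive. For such problems we also prove the lower bound $\sum|a_j|/|\sum a_j|$ on the limiting local mean number of solutions, and we show that it is always attained. With upper-level variables and no exceptional sets, we characterize when every approximation is uniformly Lipschitz stable. Some polyhedral approximation is stable under a stabilizability condition, which is also necessary for gradient maps and for sets of dimension at most three.

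**Key words.** sensitivity analysis, variational inequality constraints, value functions, polyhedral approximation, P-matrices, laminates, bilevel programming problems

**AMS subject classifications.** 49K40, 90C31, 90C33, 52A27

## 1. Introduction.

This paper concerns the following perturbed optimization problem with a variational inequality constraint:

$$
\mathrm{GP}(r)\qquad \text{minimize } f(x,y)\quad\text{subject to}\quad r\in F(x,y)+N_\Omega(y),\quad (x,y)\in C.
$$

Here $x\in R^n$ is the upper-level variable, $y\in R^m$ with $m=d+1\ge2$, and $N_\Omega$ is the normal cone operator. We denote the feasible set by $S(r)$ and the optimal value by $V(r)$. The following assumptions hold throughout.

**(BA)** The function $f$ is Lipschitz, $F:R^{n+m}\to R^m$ is $C^1$ with $F(0,0)=e_m$, and $C$ is a compact neighborhood of the origin. The set $\Omega$ is closed and convex. Near $0$ it coincides with the epigraph of a $C^2$ function $\varphi$ of $d$ variables such that $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $A:=\nabla^2\varphi(0)$ is positive definite.

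Any feasible point at which $F\neq0$ and the boundary of $\Omega$ is $C^2$ and positively curved can be put in this position by rigid motions and a scaling of $F$. Let $\Pi:R^m\to R^d$ delete the last coordinate, and put

$$
G:=\Pi\nabla_xF(0,0),\qquad M:=\Pi\nabla_yF(0,0)\Pi^\top,\qquad \chi(t):=\det(M+tA)=\sum_{j=0}^d a_jt^j .
$$

Lucet and Ye [12, Theorem 3.5] estimated the subdifferentials of $V$ by coderivative (CD) multipliers; see also their erratum [13], which concerns nonadditive perturbations. Under (BA), there is no nonzero abnormal CD multiplier at the origin exactly when

$$
\operatorname{rank}\,[\,G,\ M+A\,]=d. \tag{1}
$$

If (1) holds and the origin is the only solution of GP(0), their theorem shows that $V$ is Lipschitz near $0$. Such estimates were later sharpened with enhanced multipliers by Guo, Lin, Ye, and Zhang [7], and with directional multipliers by Bai and Ye [1] and Mao and Ye [15]. Stability of the variational inequality itself was characterized for polyhedra by Robinson [19] and by Dontchev and Rockafellar [5]. Ma and Sun [14] recently extended the equivalence of the Aubin property and strong regularity to $C^2$-cone reducible sets.

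In these results the underlying set is fixed. The explicit multiplier formulas in [12] are for polyhedral sets, and curved sets are often replaced by polyhedra in computation; see, e.g., [2]. This replacement turns GP into a problem with complementarity constraints. For strongly monotone maps, convergence of the solutions is classical [16]. It is therefore natural to ask whether the Lipschitz conclusion of [12] can be made uniform over polyhedra $\Omega_k\to\Omega$, at least when the polyhedra are chosen as well as possible.

We show that it cannot in general, and we identify the obstruction. Suppose first that $n=0$, that (1) holds, and that $C$ is small. Our main results, valid in every dimension, are as follows.

- For every polyhedral approximation, the limiting mean number of solutions of the variational inequality near $r=0$ is at least
$$
\frac{|a_0|+\dots+|a_d|}{|a_0+\dots+a_d|},
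$$
and some approximation attains this bound (Theorem 3.5). A single negative coefficient forces every polyhedral approximation to have nonzero abnormal multipliers and, for a distance objective, non-Lipschitz value functions (Corollary 3.6).
- Some polyhedral approximation has a unique, uniformly Lipschitz solution outside parameter sets of vanishing measure if and only if all $a_j$ are positive (Theorem 3.7).

For arbitrary $n$ we consider uniform Lipschitz stability without exceptional sets. All approximations are stable if and only if $M$ is positive definite on $\ker G^\top$ (Theorem 4.3). For the existence of one stable polyhedral approximation, the condition

$$
\operatorname{rank}\,[\,G,\ M+tA\,]=d \tag{2}
$$

is necessary for all real $t\ge0$, and it is sufficient if it holds for all complex $t$ with $\operatorname{Re}t\ge0$. The sufficient condition is exact when $M$ is symmetric and when $m\le3$ (Theorem 4.5). When $m\ge4$ and $\chi$ has nonreal roots, we do not obtain an exact criterion without exceptional sets.

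The lower bounds rest on the weak continuity of minors. The matching construction combines laminates of Hessians, as in Müller and Šverák [17], with the differentiators of Davis [4] and the trace vectors of Pereira [18]. Positivity of the coefficients is familiar from the work of Kellogg [11] and Hershkowitz [10] on the spectra of P-matrices. Those results do not supply the polyhedra needed here, since a change of coordinates acts on $(M,A)$ by congruence. The closest geometric result known to us is that of Fu and Scott [6], who bound the mass of the gradient graphs of piecewise linear approximations in two variables by aligning grids with the Hessian.

We use the following notation. The open ball of radius $\delta$ about the origin is $B_\delta$. For a set $E$, $|E|$ is its Lebesgue measure and $\#E$ its cardinality. Matrices carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $\Lambda$, $Z_\Lambda$ is the compression of the matrix $Z$ to $\Lambda$, with determinant $1$ if $\Lambda=\{0\}$. A P-matrix is a matrix whose principal minors are all positive.

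## 2. Preliminaries.

This section collects the background results and introduces local coordinates. Our reference for variational analysis is Rockafellar and Wets [20].

**DEFINITION 2.1.** *An* approximation *of $\Omega$ is a sequence of closed convex sets $\Omega_k$ converging to $\Omega$ in the Painlevé–Kuratowski sense. It is* polyhedral *if every $\Omega_k$ is a polyhedron. Let $S_k$ and $V_k$ be the corresponding feasible set maps and value functions. The approximation is* stable *if there are $L,\delta>0$ such that, for all large $k$,*

$$
S_k(r)\cap B_\delta\subseteq S_k(r')+L\|r-r'\|\operatorname{cl}B_1\qquad\forall r,r'\in B_\delta. \tag{3}
$$

The facts in the next two propositions are known.

**PROPOSITION 2.2.**

(i) ([20, 12.35 and 6.18]) *For any approximation, $\operatorname{Gph}N_{\Omega_k}\to\operatorname{Gph}N_\Omega$. Along a subsequence, every limiting normal to $\operatorname{Gph}N_\Omega$ at a given point is a limit of regular normals to $\operatorname{Gph}N_{\Omega_k}$ at points converging to that point.*

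(ii) (Mordukhovich criterion [20, 9.40]) *Let $(x,y)\in S_k(r)\cap\operatorname{int}C$. Then $S_k$ has the Aubin property there with modulus at most $L$ if and only if*

$$
\|\eta\|\le L\,\|(0,\xi)-\nabla F(x,y)^\top\eta\|\qquad\forall(\xi,\eta)\in N_{\operatorname{Gph}N_{\Omega_k}}(y,\,r-F(x,y)). \tag{4}
$$

*Such an $L$ exists if and only if there is no nonzero abnormal CD multiplier, that is, no normal $(\xi,\eta)$ with $\eta\ne0$ for which the right-hand side vanishes.*

(iii) ([5]) *Let $\Omega_k$ be a polyhedron. The regular normal cone to $\operatorname{Gph}N_{\Omega_k}$ at $(y,v)$ is $\mathcal K^\circ\times\mathcal K$, where $\mathcal K=T_{\Omega_k}(y)\cap v^\perp$. If $n=0$, the Aubin property in* (ii) *implies that $S_k$ has a single-valued Lipschitz localization.*

**PROPOSITION 2.3.** *Let $g_k$ be Lipschitz maps on an open cube or ball $O$.*

(i) (see [3, Chapter 8]) *If the $g_k$ are equi-Lipschitz and converge uniformly to $g$, then every minor of $\nabla g_k$ converges weak-star in $L^\infty$ to the same minor of $\nabla g$. The integral of a minor is unchanged when a smooth compactly supported map is added to $g$.*

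(ii) *If $\int_O\|\nabla g_k\|\to0$ and $\varepsilon>0$, there are measurable sets $Z_k\subseteq O$ with $|O\setminus Z_k|\to0$ such that $g_k$ is $\varepsilon$-Lipschitz on $Z_k$.*

Part (ii) follows from the weak type estimate for the maximal function $\mathcal M$ of $\|\nabla g\|1_O$ and the inequality $\|g(z)-g(z')\|\le c\|z-z'\|(\mathcal M(z)+\mathcal M(z'))$; see [8].

Stability has the following meaning for value functions.

**PROPOSITION 2.4.** *Let $W_k(q,r)$ be the optimal value over $S_k(r)$ of the objective $\|(x,y)-q\|$. An approximation is stable if and only if, for large $k$, the $W_k$ are finite and equi-Lipschitz on a common neighborhood of the origin. In that case the same is true of $V_k$, for every Lipschitz $f$ such that the origin is the only solution of* GP(0).

*Proof.* Since $W_k(q,r)=\operatorname{dist}(q,S_k(r))$, a common Lipschitz bound gives (3).

Conversely, assume (3). By Proposition 2.2(i) there are $(0,y_k)\in S_k(r_k)$ with $(y_k,r_k)\to0$. Hence $\operatorname{dist}(0,S_k(r))\le L\|r\|+o(1)$ on $B_\delta$. For small $(q,r)$ and large $k$, the minimizers defining $W_k$ therefore lie in $B_\delta$, and (3) gives the Lipschitz bound. Likewise $\limsup V_k(r)\le f(0,0)$ as $k\to\infty$ and $r\to0$. Every cluster point of the corresponding minimizers solves GP(0), so they tend to the origin and (3) applies again. ∎

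Near $(0,-e_m)$, the graph of $N_\Omega$ is the $C^1$ manifold of points $((u,\varphi(u)),\mu(\nabla\varphi(u),-1))$. Its normal space at $(0,-e_m)$ is

$$
\{((A\eta,\sigma),\,-(\eta,0)):\ \eta\in R^d,\ \sigma\in R\}. \tag{5}
$$

This gives the form (1) of the multiplier condition.

Choose $b>0$ and a closed cube $K$ centered at $0\in R^d$ such that $\Omega$ agrees with $\operatorname{epi}\varphi$ in $2K\times[-2b,2b]$, and such that $\varphi<b/2$ and $\nabla^2\varphi\succ0$ on $2K$. The cube may be taken as small as we wish. Set $\varphi=+\infty$ outside $2K$. We call a sequence of closed proper convex functions on $R^d$ *admissible* if it converges to $\varphi$ uniformly on $K$.

**LEMMA 2.5.** *Every approximation agrees in $\frac12K\times[-b,b]$, for large $k$, with the epigraphs of an admissible sequence $\varphi_k$, which is polyhedral if the approximation is. Every admissible sequence of polyhedral functions arises in this way from a polyhedral approximation.*

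*Proof.* Compact subsets of $\operatorname{int}\Omega$ eventually lie in $\Omega_k$, and compact sets disjoint from $\Omega$ eventually miss $\Omega_k$. Hence we may take $\varphi_k(u)=\min\{s\ge-b:(u,s)\in\Omega_k\}$ on $K$, and $+\infty$ elsewhere.

For the converse, take the convex hull of the polytope $\{(u,s):u\in\frac12K,\ \varphi_k(u)\le s\le b\}$ and the first $k$ points of a dense sequence in $\Omega$. These hulls converge to $\Omega$. Intersect the $k$th hull with the half-spaces $s\ge\ell(u)$, where $\ell$ runs over the affine pieces of $\varphi_k$ active somewhere on $\frac12K$. Such pieces have bounded coefficients, and their limits define supporting half-spaces of $\Omega$. Each interior point of $\Omega$ thus eventually satisfies all the added inequalities, and the intersections form the required approximation. ∎

Given an admissible sequence, let $u_k=(I+\partial\varphi_k)^{-1}$ be the proximal map, and put

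$$
p_k(w)=w-u_k(w),\qquad Q_k=\nabla u_k,\qquad y_k(w)=(u_k(w),\varphi_k(u_k(w))),\qquad v_k(w,\mu)=\mu\,(p_k(w),-1).
$$

The same symbols without the index refer to $\varphi$. Recall that $u=\nabla h$ for $h=(\varphi+\frac12\|\cdot\|^2)^*$. Conversely, every convex function with a 1-Lipschitz gradient arises in this way from a closed proper convex function.

Almost everywhere, $Q_k$ is symmetric and $0\preceq Q_k\preceq I$. Near $0$ we have $Q=(I+\nabla^2\varphi(u))^{-1}$. If $\varphi_k$ is polyhedral, then $Q_k(w)$ is almost everywhere the orthogonal projection onto the direction space of a face of the induced subdivision, namely the face whose relative interior contains $u_k(w)$.

For small $\rho>0$ let

$$
D=(-\rho,\rho)^d,\qquad O=D\times(1-\rho,1+\rho),
$$

so that $u(\operatorname{cl}D)\subset\operatorname{int}\frac12K$. Strong convexity of the proximal problem gives $u_k\to u$ uniformly on $\operatorname{cl}D$. For large $k$, the *chart* $z=(w,\mu)\mapsto(y_k,v_k)$ maps $O$ homeomorphically onto the part of $\operatorname{Gph}N_{\Omega_k}$ in an open neighborhood of $(0,-e_m)$. This neighborhood does not depend on $k$ or on the approximation, because the inverse is always given by $\mu=-v_m$ and $w=\Pi y+\Pi v/\mu$.

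When $F$ depends on $y$ alone, put $\Phi_k=F\circ y_k+v_k$. The Moreau envelope $\varphi_k\circ u_k+\frac12\|p_k\|^2$ has gradient $p_k$, so $\nabla y_k=T_kQ_k$, where $T_k=[\,I,\ p_k\,]^\top$. Therefore

$$
\nabla\Phi_k=\big[\ \nabla F(y_k)T_kQ_k+\mu\Pi^\top(I-Q_k),\ \ (p_k,-1)\ \big]. \tag{6}
$$

Put $M_k(w)=T_k^\top\nabla F(y_k)T_k$, and define $\Delta$ and $c_j$ by

$$
\Delta(Z,Q,\mu):=\det(ZQ+\mu(I-Q))=\sum_{j=0}^dc_j(Z,Q)\,\mu^j .
$$

Multiplying (6) on the left by the matrix with block rows $T_k^\top$ and $-e_m^\top$ makes it block triangular and gives

$$
\det\nabla\Phi_k=-\Delta(M_k,Q_k,\mu). \tag{7}
$$

The maps $\Phi_k$ are equi-Lipschitz, $\Phi_k\to\Phi$ and $M_k\to M(\cdot)$ uniformly, and $M(0)=M$.

We shall use three properties of these polynomials.

- By the Cauchy–Binet formula, $c_j(Z,Q)$ is an affine function of the minors of $Q$, with coefficients polynomial in $Z$. In particular it is affine along rank-one lines in $Q$.
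- If $P$ is the orthogonal projection onto a subspace $\Lambda$ of dimension $d-j$, then $\Delta(Z,P,\mu)=\mu^j\det Z_\Lambda$.
- If $Q=(I+H)^{-1}$, then $\Delta(Z,Q,\mu)=\det(Z+\mu H)\det Q$.

## 3. Main results.

In this section we add the following hypothesis to (BA).

**(SR)** $n=0$, $\det(M+A)\ne0$, and $S(0)=\{0\}$.

By (7), the determinant condition makes $\Phi$ a local diffeomorphism at $(0,1)$, which is strong regularity. The last condition then holds whenever $C$ is small.

Take $\rho$ so small that $y(\operatorname{cl}D)\subset\operatorname{int}C$ and $\Phi$ is a diffeomorphism near $\operatorname{cl}O$. Then take $\delta$ so small that $\operatorname{cl}B_\delta\subset\Phi(O)$ and all solutions with $\|r\|\le\delta$ are covered by the chart. By Proposition 2.2(i) and uniform convergence, any approximation satisfies, for large $k$ and all $r\in B_\delta$,

$$
y_k\text{ maps }\Phi_k^{-1}(r)\text{ bijectively onto }S_k(r),\qquad \deg(\Phi_k,O,r)=\deg(\Phi,O,r)=\pm1. \tag{8}
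$$

For $r=\Phi(w,\mu)\in B_\delta$, write

$$
\det\big(M(w)+t\mu\nabla^2\varphi(u(w))\big)=\sum_ja_j(r)t^j,\qquad \kappa(r):=\frac{\sum_j|a_j(r)|}{|\sum_ja_j(r)|}.
$$

The function $\kappa$ is continuous, and $a_j(0)=a_j$.

Our aim is to build polyhedra in which nearly all faces of a given dimension contribute to (7) with the same sign. The first step is to choose an orthonormal basis adaptively, so that the selected principal minor depends only on its order.

**LEMMA 3.1.** *Let $Z$ be a real $d\times d$ matrix with*

$$
\pi(t):=\det(Z+tI)=\sum_{l=0}^d\binom dl\epsilon_l\,t^{d-l},\qquad \epsilon_l\ne0\quad\forall l .
$$

*To each $\tau\in\{0,1\}^d$ one can assign an orthonormal basis $b_1,\dots,b_d$, with $b_i$ depending only on $\tau_1,\dots,\tau_{i-1}$, such that for $J=\{i:\tau_i=1\}$,*

$$
\det\big(b_i^\top Zb_{i'}\big)_{i,i'\in J}=\epsilon_{\#J}.
$$

*Proof. Step* 1. We find a real unit vector $b_1$ such that

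$$
b_1^\top g(Z)b_1=\tfrac1d\operatorname{tr}g(Z)\qquad\text{for every real polynomial }g. \tag{9}
$$

This is a real version of Pereira's trace vector [18]. Suppose first that $Z$ has a cyclic vector, and let $b_1$ be a unit maximizer of

$$
a\mapsto|\det[a,Za,\dots,Z^{d-1}a]|\,/\,\|a\|^d .
$$

Replacing $b_1$ by $(I+sg(Z))b_1$ multiplies the determinant by $\det(I+sg(Z))$. The logarithmic derivative of the quotient at $s=0$ vanishes, and this is (9). Matrices with a cyclic vector are dense, so the general case follows by compactness of the sphere.

*Step* 2. We use induction on $d$. By (9), $b_1^\top Zb_1=\epsilon_1\neq0$, which settles $d=1$. For $d>1$, let $Z_0$ be the compression of $Z$ to $b_1^\perp$, and let $Z_1$ be the Schur complement of the entry $\epsilon_1$. Since $\operatorname{adj}(Z+tI)$ is a polynomial in $Z$, (9) gives

$$
\det(Z_0+tI)=b_1^\top\operatorname{adj}(Z+tI)\,b_1=\frac{\pi'(t)}d=\sum_{l=0}^{d-1}\binom{d-1}l\epsilon_l\,t^{d-1-l}.
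$$

From $\pi(t)=t\det(Z_0+tI)+\epsilon_1\det(Z_1+tI)$ we then get

$$
\det(Z_1+tI)=\sum_{l=0}^{d-1}\binom{d-1}l\frac{\epsilon_{l+1}}{\epsilon_1}\,t^{d-1-l}.
$$

Choose $b_2,\dots,b_d$ by applying the induction hypothesis to $Z_{\tau_1}$. If $\tau_1=0$, the required minor is a minor of $Z_0$. If $\tau_1=1$, it is $\epsilon_1$ times the minor of $Z_1$ indexed by $J\setminus\{1\}$. In both cases it equals $\epsilon_{\#J}$. ∎

By a *splitting tree* we mean a finite binary tree of symmetric matrices in which each node other than a leaf lies on the segment joining its two children, and the two children differ by a matrix of rank one.

**LEMMA 3.2.** *Let $H$ be symmetric positive definite, and suppose that $\det(Z+tH)=\sum_j\alpha_jt^j$ has no zero coefficient. There is a splitting tree with root $(I+H)^{-1}$ whose leaves are orthogonal projections onto subspaces $\Lambda$ satisfying*

$$
\det Z_\Lambda=\frac{\det H_\Lambda}{\binom dj\det H}\,\alpha_j,\qquad j=d-\dim\Lambda. \tag{10}
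$$

*Proof.* For $U=[b_1,\dots,b_d]$ with $U^\top HU=I$ and for $\tau\in[0,1]^d$, put

$$
X=U\operatorname{diag}\tau,\qquad Y=HU(I-\operatorname{diag}\tau),\qquad Q(U,\tau)=X(X+Y)^{-1}.
$$

The inverse exists because $\det(U^\top(X+Y))$ is a convex combination of principal minors of $U^\top U$. Since $Y^\top X$ is diagonal, $Q(U,\tau)$ is symmetric. It is the linear map determined by

$$
\tau_ib_i+(1-\tau_i)Hb_i\ \longmapsto\ \tau_ib_i,\qquad i=1,\dots,d.
$$

This description has three consequences.

First, if $\tau_i=\frac12$ for all $i>l$, the matrix does not depend on how $b_1,\dots,b_l$ is completed to an $H$-orthonormal basis. For $l=0$ it equals $(I+H)^{-1}$.

Second, if $\tau\in\{0,1\}^d$, the matrix is the orthogonal projection onto $\Lambda=\operatorname{span}\{b_i:\tau_i=1\}$.

Third, when only $\tau_i$ varies, the matrix is unchanged on a fixed hyperplane. Being symmetric, it moves on a rank-one line. The motion is continuous, and it is injective because the subspace $\{(Qw,w-Qw):w\in R^d\}=\{(Xa,Ya):a\in R^d\}$ determines $\tau$. Hence the value at $\tau_i=\frac12$ lies between the values at $0$ and $1$.

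Apply Lemma 3.1 to $H^{-1/2}ZH^{-1/2}$ and multiply the resulting bases by $H^{-1/2}$. The matrices $Q(U,(\tau_1,\dots,\tau_l,\frac12,\dots,\frac12))$ with $\tau_1,\dots,\tau_l\in\{0,1\}$ then form a splitting tree. At a leaf,

$$
\frac{\det Z_\Lambda}{\det H_\Lambda}=\epsilon_{d-j}=\frac{\alpha_j}{\binom dj\det H},
$$

which is (10). ∎

The next lemma is the standard realization of a laminate by Hessians (compare [17]).

**LEMMA 3.3.** *Given a splitting tree with root $Q_0$, an open cube $D'$, and $\varepsilon>0$, there is $\psi\in C_c^\infty(D')$ with $|\psi|\le\varepsilon$ such that $Q_0+\nabla^2\psi$ is everywhere within $\varepsilon$ of a segment of the tree and equals a leaf outside a set of measure at most $\varepsilon|D'|$.*

*Proof.* Write the children of $Q_0$ as $Q_0+(1-\lambda)\nu\nu^\top$ and $Q_0-\lambda\nu\nu^\top$. Take a smooth periodic $g$ with $-\lambda\le g''\le1-\lambda$ such that $g''$ equals one of these bounds on intervals filling most of a period. Take a cutoff $0\le\zeta\le1$ equal to $1$ on most of $D'$. The Hessian of $N^{-2}\zeta(w)g(N\nu^\top w)$ is $\zeta g''\nu\nu^\top+O(1/N)$.

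For large $N$, adding this Hessian to $Q_0$ gives a matrix near the first segment, equal to one of the children on open sets filling most of $D'$. Fill most of these sets with finitely many disjoint cubes and repeat with the subtrees. There are finitely many levels, so the total errors can be made smaller than those prescribed. ∎

**PROPOSITION 3.4.** *There are admissible sequences $\hat\varphi_k$ and $\varphi_k$, the second polyhedral, with the following properties, where hats mark the objects associated with $\hat\varphi_k$.*

(i) *$\hat\Phi_k$ is $C^1$ on $O$, and $\int_D\|Q_k-\hat Q_k\|\to0$.*

(ii) *$\limsup_k\int_D|c_j(M_k,Q_k)|\le\int_D|c_j(M(w),Q(w))|\,dw$ for every $j$.*

(iii) *If all $c_j(M(w),Q(w))$ are positive on $\operatorname{cl}D$, there is $\gamma>0$ such that $\Delta(\hat M_k,\hat Q_k,\mu)\ge\gamma$ on $O$ for large $k$.*

*Proof. Step* 1. Fix a small $\varepsilon>0$. Divide $D$ into small cubes $D^i$. Let $H^i$ be the value of $\nabla^2\varphi\circ u$ at the center of $D^i$, and put $Q^i=(I+H^i)^{-1}$. Choose the cubes and matrices $Z^i$ so that

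$$
\|Q(w)-Q^i\|\le\varepsilon,\qquad\|M(w)-Z^i\|\le\varepsilon\qquad\forall w\in D^i,
$$

and so that $\det(Z^i+tH^i)$ has no zero coefficient. The last condition holds for generic $Z^i$. Lemmas 3.2 and 3.3 give a tree and a function $\psi^i$ for each cube. Put

$$
\hat h(w)=\frac{h(w)+\sum_i\psi^i(w)+\varepsilon\|w\|^2}{1+4\varepsilon}.
$$

The segments of the trees lie between $0$ and $I$, since the leaves do. Hence $0\preceq\nabla^2\hat h\preceq I$ almost everywhere, and $\hat\varphi=\hat h^*-\frac12\|\cdot\|^2$ is closed, proper, and convex.

As $\varepsilon\to0$ we have $\hat h\to h$ locally uniformly. Thus $\hat h^*$ epi-converges to $h^*$, and $\hat\varphi\to\varphi$ uniformly on compact subsets of $\operatorname{int}2K$ [20, 11.34 and 7.17]. The matrix $\hat Q=\nabla^2\hat h$ is continuous on $D$, so $\hat\Phi$ is $C^1$. Moreover,

$$
\hat Q=Q^i+\nabla^2\psi^i+O(\varepsilon)\qquad\text{on }D^i. \tag{11}
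$$

Here and below the constants do not depend on $i$ or $\varepsilon$.

*Step* 2. By Proposition 2.3(i), the mean of $c_j(Z^i,Q^i+\nabla^2\psi^i)$ over $D^i$ is $c_j(Z^i,Q^i)$. By (10), outside a fraction $\varepsilon$ of $D^i$ this bounded integrand is zero or has the sign of its mean. Therefore

$$
\int_D|c_j(M(w),\hat Q(w))|\,dw\le\int_D|c_j(M(w),Q(w))|\,dw+O(\varepsilon). \tag{12}
$$

Under the hypothesis of (iii), (10) also gives $\Delta(Z^i,P,\mu)\ge2\gamma>0$ at every leaf $P$, uniformly for $|\mu-1|<\rho$ and small $\varepsilon$. Since $\Delta$ is affine along rank-one lines, this bound passes from the leaves to all segments of the tree. By (11), $\Delta(\hat M,\hat Q,\mu)\ge\gamma$ for small $\varepsilon$.

*Step* 3. Keep $\varepsilon$ fixed, and let $\varphi^{(l)}\uparrow\hat\varphi$ be maxima of finitely many affine functions. They converge uniformly on $K$, and the derivatives $Q^{(l)}$ of their proximal maps converge weak-star to $\hat Q$ on $D$. Each $Q^{(l)}$ is an orthogonal projection almost everywhere, so

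$$
\int_D\|Q^{(l)}-\hat Q\|_F^2=\int_D\operatorname{tr}\big(Q^{(l)}-2Q^{(l)}\hat Q+\hat Q^2\big)\ \longrightarrow\ \int_D\operatorname{tr}(\hat Q-\hat Q^2)=O(\varepsilon).
$$

The last estimate holds because $\hat Q$ is within $O(\varepsilon)$ of a projection outside a fraction $\varepsilon$ of $D$. Now let $\varepsilon=\varepsilon_k\to0$ and take $\varphi_k=\varphi^{(l_k)}$ with $l_k$ sufficiently large. This gives (i). Part (ii) follows from (i) and (12), and part (iii) was proved in Step 2. ∎

We can now determine the least number of solutions that polyhedral approximation creates.

**THEOREM 3.5.** *Assume* (BA) *and* (SR), *and let $\delta>0$ be sufficiently small. For every polyhedral approximation and every continuous $\theta\ge0$ with compact support in $B_\delta$,*

$$
\liminf_{k\to\infty}\int\theta(r)\,\#S_k(r)\,dr\ \ge\ \int\theta(r)\,\kappa(r)\,dr. \tag{13}
$$

*There is a polyhedral approximation for which the integrals on the left converge to the right-hand side for every such $\theta$.*

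*Proof.* Almost everywhere $Q_k$ is an orthogonal projection, so at most one of the numbers $c_j(M_k,Q_k)$ is nonzero. The area formula, (7), and (8) give

$$
\int\theta\,\#S_k\,dr=\sum_j\int_O\theta(\Phi_k)\,\mu^j\,|c_j(M_k,Q_k)|\,dw\,d\mu .
$$

The change of variables $r=\Phi(w,\mu)$ gives

$$
\int\theta\,\kappa\,dr=\sum_j\int_O\theta(\Phi)\,\mu^j\,|c_j(M(w),Q(w))|\,dw\,d\mu .
$$

By Proposition 2.3(i), $c_j(M_k,Q_k)$ converges weak-star to $c_j(M(\cdot),Q(\cdot))$. Every weak-star cluster point of $|c_j(M_k,Q_k)|$ is therefore at least $|c_j(M(\cdot),Q(\cdot))|$. Since $\theta(\Phi_k)\to\theta(\Phi)$ uniformly, (13) follows.

For the approximation given by Proposition 3.4 and Lemma 2.5, property (ii) forces every such cluster point to equal $|c_j(M(\cdot),Q(\cdot))|$ almost everywhere. Hence the integrals converge. ∎

**COROLLARY 3.6.** *Assume* (BA) *and* (SR), *and suppose that some $a_j$ is negative. For every polyhedral approximation there are, for large $k$, points $q_k\in S_k(r_k)$ with $(q_k,r_k)\to0$ that carry a nonzero abnormal CD multiplier. The value function $W_k$ is not Lipschitz near $(q_k,r_k)$.*

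*Proof.* Fix small $\rho$ and $\delta$ as above, and let $k$ be large. Suppose that $S_k$ has the Aubin property at every point of the chart. By Proposition 2.2(iii), $\Phi_k$ is a local homeomorphism on the connected set $O$, so its local degree is a constant $\pm1$. By (8), $S_k$ is then single-valued on $B_\delta$.

Since $a_d=\det A>0$, we have $\kappa(0)>1$. By (13), single-valuedness can occur for only finitely many $k$. As $\rho$ is arbitrarily small, the Aubin property fails at points $(q_k,r_k)\to0$. The conclusions follow from Proposition 2.2(ii) and the identity $W_k(q,r)=\operatorname{dist}(q,S_k(r))$. ∎

The next theorem shows that the coefficients are the only obstruction to Lipschitz stability on most of the parameter space.

**THEOREM 3.7.** *Under* (BA) *and* (SR), *the following are equivalent.*

(a) *All coefficients of $\det(M+tA)$ are positive.*

(b) *There are a polyhedral approximation, numbers $\delta,L>0$, and measurable sets $E_k\subseteq B_\delta$ with $|B_\delta\setminus E_k|\to0$ such that $S_k$ is single-valued and $L$-Lipschitz on $E_k$.*

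(c) *Statement* (b) *holds with the weaker requirement that $S_k$ have an $L$-Lipschitz selection on $E_k$.*

*For the approximation in* (b) *and any objective with Lipschitz constant $L_f$, the value function $V_k$ is $LL_f$-Lipschitz on $E_k$.*

*Proof.* The last assertion and (b)⇒(c) are immediate.

(a)⇒(b). Take $\rho$ so small that Proposition 3.4(iii) applies. The $C^1$ maps $\hat\Phi_k$ have uniformly bounded derivatives and Jacobian determinants at most $-\gamma$. They converge uniformly to $\Phi$, so for large $k$ they have degree $-1$ over $B_\delta$. Each $r\in B_\delta$ thus has exactly one preimage under $\hat\Phi_k$, and $\hat\Phi_k^{-1}$ is Lipschitz on $B_\delta$ with a constant $L_0$ independent of $k$.

Put $g_k=\Phi_k-\hat\Phi_k$. Then $g_k\to0$ uniformly, and $\int_O\|\nabla g_k\|\to0$ by (6) and Proposition 3.4(i). Take the sets $Z_k$ of Proposition 2.3(ii) with $\varepsilon=1/(2L_0)$, and put

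$$
E_k=B_{\delta/2}\setminus\Phi_k(O\setminus Z_k).
$$

The maps $\Phi_k$ are equi-Lipschitz, so $|B_{\delta/2}\setminus E_k|\to0$.

Let $r,r'\in E_k$. By (8) they have preimages under $\Phi_k$, and any such preimages $z,z'$ lie in $Z_k$. For large $k$, both $\hat\Phi_k(z)$ and $\hat\Phi_k(z')$ lie in $B_\delta$. Therefore

$$
\|z-z'\|\le L_0\|\hat\Phi_k(z)-\hat\Phi_k(z')\|\le L_0\|r-r'\|+\tfrac12\|z-z'\| .
$$

This proves uniqueness and a common Lipschitz bound, so (b) holds with $\delta/2$ in place of $\delta$.

(c)⇒(a). We may decrease $\delta$ so that (8) holds. Extend the selections to $L$-Lipschitz maps $\sigma_k$ on $B_\delta$ by Kirszbraun's theorem, and put $\nu_k(r)=r-F(\sigma_k(r))$. The sets $E_k$ become dense in $B_\delta$. By Proposition 2.2(i), $\sigma_k$ converges uniformly to the $C^1$ solution map $\sigma$ of the original problem, and $\nu_k$ converges uniformly to $\nu(r)=r-F(\sigma(r))$.

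For $0\le j\le d$, let $\alpha_{j,k}(r)$ and $\beta_{j,k}(r)$ be the coefficients of $t^{j+1}$ in

$$
\det\big(\nabla(F\circ\sigma_k)+t\nabla\nu_k\big)\qquad\text{and}\qquad\det\big(\nabla\sigma_k+t\nabla\nu_k\big), \tag{14}
$$

respectively. Define $\alpha_j$ and $\beta_j$ in the same way from $\sigma$ and $\nu$.

Consider the parameters $r\in E_k$ for which $\sigma_k(r)$ lies in the relative interior of a given face of $\Omega_k$. For large $k$ this face is proper; let its direction space $\Lambda$ have dimension $d-j$. At almost every such parameter, the range of $\nabla\sigma_k$ lies in $\Lambda$ and the range of $\nabla\nu_k$ lies in $\Lambda^\perp$.

If two $m\times m$ matrices $X,Y$ have ranks at most $d-j$ and $j+1$, then $\det(X+tY)=t^{j+1}\det(X+Y)$. Since $\nabla(F\circ\sigma_k)+\nabla\nu_k=I$, the first polynomial in (14) equals $t^{j+1}$, and the second is a uniformly bounded multiple of it. Thus, for some constant $L'$ and every $j$,

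$$
|\beta_{j,k}|\le L'\alpha_{j,k}\qquad\text{almost everywhere on }E_k.
$$

All the coefficients are uniformly bounded, and they converge weak-star by Proposition 2.3(i). Since $|B_\delta\setminus E_k|\to0$, we obtain $|\beta_j|\le L'\alpha_j$ almost everywhere, and by continuity at $r=0$.

Parametrize $\operatorname{Gph}N_\Omega$ by $(u,\mu)$. At $(0,1)$, the derivatives of the point and of its normal vector are $\operatorname{diag}(I,0)$ and $\operatorname{diag}(A,-1)$. By the chain rule, the two limiting polynomials at $r=0$ are

$$
\frac{t\,\chi(t)}{\chi(1)}\qquad\text{and}\qquad\frac{t\det(I+tA)}{\chi(1)} .
$$

Since $A\succ0$, every $\beta_j(0)$ is nonzero. Hence $a_j/\chi(1)=\alpha_j(0)>0$ for every $j$. Finally $a_d=\det A>0$, so all $a_j$ are positive. ∎

*Remark.* Almost everywhere on $E_k$, the function $\alpha_{j,k}$ is the indicator of the parameters whose solution lies in the relative interior of a face of dimension $d-j$. For every approximation as in (b), the limiting local proportion of these parameters at $r=0$ is therefore $a_j/\chi(1)$.

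## 4. Applications to problems with upper-level variables.

We now drop (SR), allow any $n\ge0$, and study stability in the sense of Definition 2.1.

For an invertible $d\times d$ matrix $U$, we may substitute $\operatorname{diag}(U,1)y$ for $y$ and multiply the generalized equation by $\operatorname{diag}(U,1)^\top$. This preserves (BA) and stability, and it replaces $(G,M,A)$ by $(U^\top G,U^\top MU,U^\top AU)$. In particular we may assume $A=I$ and still make an orthogonal change of coordinates.

### 4.1. Stability via feedback and grids.

**LEMMA 4.1.** *Let $\Gamma$ be an $n\times d$ matrix, and let $\mathcal Q$ be a compact convex set of matrices such that $(M+G\Gamma)Q+I-Q$ is nonsingular for every $Q\in\mathcal Q$. An approximation is stable if $Q_k(w)\in\mathcal Q$ for all large $k$ and almost all $w$ in a fixed neighborhood of $0$.*

*Proof.* For $x_0$ near $0$, define $\Phi_k^{x_0}$ using the map $F^{x_0}(y)=F(x_0+\Gamma\Pi y,y)$. By (6), for small $\rho$ and $x_0$ and large $k$, the matrix $\nabla\Phi_k^{x_0}$ is uniformly as close as we wish to

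$$
\big[\ \nabla F^0(0)\Pi^\top Q_k+\Pi^\top(I-Q_k),\ \ -e_m\ \big].
$$

This expression is affine in $Q_k$ and nonsingular on $\mathcal Q$. The derivatives therefore lie in one compact convex set of nonsingular matrices. Integration along almost all segments, followed by continuity, gives a constant $c>0$ such that

$$
\|\Phi_k^{x_0}(z)-\Phi_k^{x_0}(z')\|\ge c\|z-z'\|\qquad\forall z,z'\in O.
$$

By invariance of domain, if $\|z-(0,1)\|<\rho/2$, the image of $\Phi_k^{x_0}$ contains the ball of radius $c\rho/2$ about $\Phi_k^{x_0}(z)$.

Let $(x,y)\in S_k(r)$ with $(x,y,r)$ small, and put $x_0=x-\Gamma\Pi y$. Then $r=\Phi_k^{x_0}(z)$, where $z$ is the chart coordinate of $(y,r-F(x,y))$ and $\|z-(0,1)\|<\rho/2$. For small $r'$ there is $z'=(w',\mu')$ with $\Phi_k^{x_0}(z')=r'$ and $\|z-z'\|\le\|r-r'\|/c$. The point $(x_0+\Gamma\Pi y_k(w'),y_k(w'))$ lies in $S_k(r')$, and (3) follows. ∎

**LEMMA 4.2.** *Let $A=I$ and $\varepsilon>0$. There is a polyhedral approximation such that, for large $k$, $Q_k$ is within $\varepsilon$ of a diagonal $0$–$1$ matrix almost everywhere in a fixed neighborhood of $0$. Moreover, $\Omega_k$ has an edge issuing from the vertex $0$ whose unit direction tends to $e_1$.*

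*Proof.* Only finitely many subspaces $\Lambda$ are spanned by vectors with entries in $\{0,\pm1\}$. For each of them, an echelon basis shows that $\operatorname{diag}(\omega,\omega^2,\dots,\omega^d)\Lambda$ tends to a coordinate subspace as $\omega\downarrow0$. Fix $\omega$, the reciprocal of an integer, so that the projections onto all these subspaces are within $\varepsilon$ of diagonal $0$–$1$ matrices.

Next choose $K=[-s_0,s_0]^d$ so small that $\|\nabla^2\varphi-I\|<\omega^{d-1}/(2\sqrt d)$ on $K$. Consider the grid in $K$ with step $h_i=s_0\omega^i/k$ in the $i$th direction. Let $\varphi_k$ be the convex envelope of the restriction of $\varphi$ to this grid.

Each face of the induced subdivision is the convex hull of the grid points minimizing $g=\varphi-\ell$ for some affine $\ell$. Let $q,q'$ be two such minimizers. Choose $i$ maximizing $N=|q_i'-q_i|/h_i$, and suppose that $N\ge2$. Put $\alpha=\operatorname{sign}(q_i'-q_i)h_ie_i$ and $\beta=q'-q-\alpha$. Then $q+\alpha$ and $q+\beta$ are grid points in $K$, and $\|\beta\|\le\sqrt dNh_1$. Minimality gives

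$$
0\ \ge\ g(q')+g(q)-g(q+\alpha)-g(q+\beta)=\int_0^1\!\!\int_0^1\alpha^\top\nabla^2\varphi(q+s\alpha+s'\beta)\,\beta\,ds\,ds'.
$$

The integrand exceeds $h_i^2(N-1)-\frac12h_ih_dN\ge0$, a contradiction.

Every face is therefore spanned by vertices of a single grid cell. It follows that $\varphi_k$ is admissible and that the direction spaces of its faces are among the subspaces considered above. A face containing the midpoint of $[0,h_1e_1]$ has this segment as a face, because the segment is an edge of the cell. Lemma 2.5 completes the proof. ∎

### 4.2. Stability of all approximations.

**THEOREM 4.3.** *Under* (BA), *the following are equivalent.*

(a) *$\eta^\top M\eta>0$ for all $\eta\ne0$ with $G^\top\eta=0$.*

(b) *Every approximation is stable.*

(c) *Every polyhedral approximation is stable.*

*Proof.* The implication (a)⇒(b) is a form of the usual strong monotonicity argument. For large $\lambda$, the matrix $Z=M+\lambda GG^\top$ has a positive definite symmetric part. Suppose that $0\preceq Q\preceq I$ and $ZQa+(I-Q)a=0$. Taking the inner product with $Qa$ gives $Qa=0$, and then $a=0$. Thus Lemma 4.1 applies with $\Gamma=\lambda G^\top$ and $\mathcal Q=\{Q:0\preceq Q\preceq I\}$. Clearly (b) implies (c).

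Suppose that (a) fails. After a change of coordinates, $A=I$, $G^\top e_1=0$, and $M_{11}\le0$. Take the approximation of Lemma 4.2, and let $\eta_k\to e_1\in R^m$ be the direction of the edge given there. Choose a vector $v_k$ with last coordinate $-1$ in the relative interior of the normal cone of this edge. Then $v_k\to-e_m$, and the cone $\mathcal K$ at $(0,v_k)$ is $R_+\eta_k$.

Put $\xi=\nabla_yF(0,0)^\top e_1$ and $\xi_k=\xi-\max\{0,\xi^\top\eta_k\}\eta_k$. By Proposition 2.2(iii), $(\xi_k,\eta_k)$ is a regular normal to $\operatorname{Gph}N_{\Omega_k}$ at $(0,v_k)$. Since $\xi^\top e_1=M_{11}\le0$, we have $\xi_k\to\xi$. If the approximation were stable, (4) would give in the limit $1\le L\|G^\top e_1\|=0$. Hence (c) fails. ∎

### 4.3. Stability of some polyhedral approximation.

We begin with necessary conditions.

**PROPOSITION 4.4.** *Assume* (BA), *and suppose that a polyhedral approximation satisfies* (3) *with constant $L$. Then*

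$$
\|\eta\|\le L\,\big\|[\,G,\ M+tA\,]^\top\eta\big\|\qquad\forall\eta\in R^d,\ \forall t\ge0. \tag{15}
$$

*If in addition $G=0$, all coefficients of $\chi$ are positive.*

*Proof.* By Proposition 2.2(i), each vector in (5) is a limit, along a subsequence, of regular normals to $\operatorname{Gph}N_{\Omega_k}$. By Proposition 2.2(iii), these remain regular normals when their first component is multiplied by $t>0$. Applying (4) with $x=0$ and passing to the limit gives

$$
\|\eta\|\le L\,\big\|(0,t(A\eta,\sigma))+\nabla F(0,0)^\top(\eta,0)\big\|\qquad\forall\sigma\in R.
$$

Choose $\sigma$ to cancel the last coordinate. This gives (15) for $t>0$, and the case $t=0$ follows by continuity.

Now let $G=0$. By Proposition 2.2(iii), every limiting normal $(\xi,\eta)$ to $\operatorname{Gph}N_{\Omega_k}$ at $(y,v)$ satisfies $\eta\perp v$. For $(y,v)$ in a fixed neighborhood of $(0,-e_m)$ we therefore have $\|\nabla_xF(0,y)^\top\eta\|\le\|\eta\|/(2L)$. Then (4) gives

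$$
\|\eta\|\le2L\,\|\xi-\nabla_yF(0,y)^\top\eta\|.
$$

Fix $x=0$ and shrink $C$. By (15), the resulting problem satisfies (SR). For small $\rho$ and large $k$, its maps $S_k$ have the Aubin property with modulus at most $2L$ throughout the chart. As in the proof of Corollary 3.6, they are single-valued on $B_\delta$, and hence $2L$-Lipschitz there. Theorem 3.7 shows that all $a_j$ are positive. ∎

**THEOREM 4.5.** *Assume* (BA), *and consider the following statements.*

(a) *Condition* (2) *holds for every complex $t$ with $\operatorname{Re}t\ge0$.*

(b) *Some polyhedral approximation is stable.*

(c) *Condition* (2) *holds for every real $t\ge0$.*

*Then* (a)⇒(b)⇒(c). *If all roots of $\chi$ are real, in particular if $M$ is symmetric, the three statements are equivalent. If $m\le3$, then* (a) *and* (b) *are equivalent.*

*Proof.* Assume (a) and take $A=I$. By the Hautus criterion [9], (a) says that the pair $(-M,G)$ is stabilizable. That is, there is $\Gamma$ such that all eigenvalues of $Z=M+G\Gamma$ have positive real part.

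Put $Z$ in real Schur form by an orthogonal change of coordinates. Its $1\times1$ diagonal blocks are positive, and its $2\times2$ diagonal blocks have positive trace and determinant. Rotate within each block of order two so that its diagonal entries are equal. Every diagonal block is now a P-matrix, and hence so is $Z$.

For a diagonal matrix $Q$ with entries in $[0,1]$, the number $\det(ZQ+I-Q)$ is a convex combination of principal minors of $Z$, so it is positive. It remains positive on a small closed convex neighborhood $\mathcal Q$ of the set of these matrices. Lemmas 4.1 and 4.2 now give (b).

Proposition 4.4 gives (b)⇒(c). Since (2) can fail only at a root of $\chi$, (c) implies (a) when all roots are real.

Finally, let $m\le3$ and assume (b). Suppose that (2) fails at some $t$ with $\operatorname{Re}t\ge0$. By (c), $t$ is not real, so $d=2$. A left null vector of $[\,G,\ M+tA\,]$ and its complex conjugate are then linearly independent, which forces $G=0$. By Proposition 4.4, $\chi$ is a quadratic with positive coefficients. Its roots have negative real part, a contradiction. ∎

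*Remark.* If $n\ge1$ and $A$ is fixed, condition (2) holds for all complex $t$ unless $(G,M)$ lies in a proper algebraic set, since controllability is generic. A single upper-level variable in general position thus removes the obstruction of section 3.

### 4.4. Comparison of the conditions.

In the following examples $n=0$, $\Omega=\{(u,s):s\ge\frac12\|u\|^2\}$, and $F(u,s)=(Mu,1)$. Thus $A=I$.

*Example* 1. Let $d=1$, $M=-\frac12$, and $f(u,s)=u$. Condition (1) holds, and near the origin

$$
V(r)=\frac{r_1}{\frac12-r_2},\qquad\frac{\partial V}{\partial r_1}(0)=2,\qquad\kappa(0)=3 .
$$

For any polygonal approximation, $V_k(\cdot,0)$ is piecewise affine near $0$. Its slope is $0$ when the solution stays at a vertex and $-2$ when the solution moves along an edge. Since $V_k\to V$, these functions must have jumps for large $k$. None of their affine pieces even has a slope of the correct sign.

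*Example* 2. Let $d=2$ and

$$
M=\begin{pmatrix}1&3\\-3&\beta\end{pmatrix},\qquad\chi(t)=t^2+(1+\beta)t+\beta+9 .
$$

Condition (1) holds for every $\beta\ne-\frac{11}2$. Three different situations occur.

- If $\beta>0$, all approximations are stable.
- If $-1<\beta\le0$, some polyhedral approximations are stable and others are not.
- If $\beta\le-1$, no polyhedral approximation is stable.

For $\beta=-2$, the polynomial $t^2-t+7$ has no real root, so statement (c) of Theorem 4.5 does not imply (b). In this case $\kappa(0)=\frac97$.

*Example* 3. Let $d\ge3$, and let $Z$ be a signed cyclic permutation matrix with $\det(Z+tI)=t^d+1$. Put $M=\varepsilon I+Z$ with $\varepsilon>0$. Its proper principal minors are powers of $\varepsilon$, and its determinant is $\varepsilon^d+1$. Thus $M$ is a P-matrix, and the proof of Theorem 4.5 gives a stable polyhedral approximation. For small $\varepsilon$, however, the roots $-\varepsilon+e^{\pm i\pi/d}$ of $\chi$ have positive real part. The restriction $m\le3$ in the last assertion of that theorem therefore cannot be removed.

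We do not know whether, for $m\ge4$, the sets $E_k$ in Theorem 3.7 can always be taken to be the whole ball.

### 4.5. The case of bilevel programming.

Let the lower-level problem be to minimize a $C^2$ function $g(x,y)$ over $y\in\Omega$, and replace it by its first order condition. This gives GP with $F=\nabla_yg$, for which we assume (BA). The matrix $M$ is symmetric. The lower-level second order sufficient condition is $M+A\succ0$, and it implies (1).

By Theorem 4.5, a stable polyhedral approximation exists if and only if $G^\top$ is injective on $\ker(M-\lambda A)$ for every $\lambda\le0$. In particular, the number of upper-level variables must be at least the multiplicity of each nonpositive eigenvalue of $A^{-1}M$.

If $g(x,\cdot)$ is convex, then $M\succeq0$ and (1) always holds. The conditions of Theorems 4.3 and 4.5 then both reduce to $\operatorname{rank}[\,G,\ M\,]=d$. When this rank condition holds, every approximation is stable. When it fails, as it does for a lower-level objective linear in $y$ with $n<d$, no polyhedral approximation is stable, although the original problem has no nonzero abnormal CD multiplier at the origin.

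## REFERENCES

[1] K. Bai and J. J. Ye, *Directional subdifferential of the value function*, arXiv:2211.12597, 2022.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, New York, 2008.

[4] C. Davis, *Eigenvalues of compressions*, Bull. Math. Soc. Sci. Math. Phys. R. P. Roumaine, 3(51) (1959), pp. 3–5.

[5] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[6] J. H. G. Fu and R. C. Scott, *Piecewise linear approximation of smooth functions of two variables*, arXiv:1305.2220, 2013.

[7] L. Guo, G.-H. Lin, J. J. Ye, and J. Zhang, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

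[8] P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal., 5 (1996), pp. 403–415.

[9] M. L. J. Hautus, *Stabilization, controllability and observability of linear autonomous systems*, Indag. Math., 32 (1970), pp. 448–455.

[10] D. Hershkowitz, *On the spectra of matrices having nonnegative sums of principal minors*, Linear Algebra Appl., 55 (1983), pp. 81–86.

[11] R. B. Kellogg, *On complex eigenvalues of M and P matrices*, Numer. Math., 19 (1972), pp. 170–175.

[12] Y. Lucet and J. J. Ye, *Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 40 (2001), pp. 699–723.

[13] Y. Lucet and J. J. Ye, *Erratum: Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 41 (2002), pp. 1315–1319.

[14] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194, 2025.

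[15] W. Mao and J. J. Ye, *Directional subdifferentials of the value function in Asplund spaces*, arXiv:2608.20241, 2026.

[16] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math., 3 (1969), pp. 510–585.

[17] S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math., 157 (2003), pp. 715–742.

[18] R. Pereira, *Differentiators and the geometry of polynomials*, J. Math. Anal. Appl., 285 (2003), pp. 336–348.

[19] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.
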